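# A Short Stability Proof for the ADMM-Based Distributed Kalman-like Observer

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives a short, self-contained proof of the stability theorem of De Carli, Bastianello and Dimarogonas for their distributed Kalman-like observer, whose correction is computed by finitely many warm-started iterations of the alternating direction method of multipliers (ADMM). The setting is that of the original theorem: noise-free linear time-varying agents, a scalar forgetting factor, and information matrices bounded uniformly above and below. After a conserved component of the dual variable is discarded, one observer step is the sum of an exact step and a remainder. A single triangle inequality then shows that an explicit norm of the state contracts, with no estimate of the drift of the ADMM equilibria and no comparison system. Uniform global exponential stability follows under a condition that is implied by the original one and that, for each fixed correction gain, holds for sufficiently many iterations per step. An example shows that a small correction gain alone does not suffice.

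**Index Terms—** Observer design, ADMM, multi-agent systems, exponential stability.

## I. Introduction

In cooperative localization, agents estimate their states from local and relative measurements while communicating only with their neighbors. De Carli, Bastianello and Dimarogonas [1] address this problem by combining an exponential forgetting observer [2], which keeps the information matrix sparse, with partition-based ADMM [3], which approximates the correction. Since ADMM is stopped after finitely many iterations, the estimator and the solver form a feedback loop. The main result, [1, Thm. 1], gives an explicit condition for uniform global exponential stability (UGES) of this loop.

Loops of this kind are commonly analyzed in three ways:

- (i) by input-to-state stability and a small-gain theorem [4];
- (ii) by a positive comparison system and an associated weighted-sum Lyapunov function [5];
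- (iii) by time-scale separation [6], [7].

All three follow the distance from the solver state to a moving equilibrium, and so must estimate how far that equilibrium moves.

The proof in [1] has the same structure. It uses seven lemmas, among them a bound on the drift of an affine set of equilibria. It also relies on a kernel result from [8], the averagedness of relaxed Peaceman–Rachford splitting, metric subregularity, and an M-matrix criterion.

The present proof rests on the fact that the set to be stabilized does not move: it is a fixed linear subspace. The dual variable can therefore be measured from that subspace, and equilibria at different times never have to be compared.

The contributions are as follows.

1. A proof of [1, Thm. 1], with its original constants, that uses only linear algebra and compactness. One lemma treats ADMM, one treats the exact observer, and a triangle inequality closes the loop.
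2. Under the same standing assumptions, a weaker sufficient condition with an explicit decay rate.
3. An example in which, for fixed ADMM parameters, the observer is unstable for all sufficiently small correction gains.

Several ingredients are known. The conserved dual component is split off in [6, Sec. IV-A] for consensus ADMM with a constant Hessian. The conclusions of Lemmas 2 and 3 below, and the use of compactness, are essentially in [1]. The nonexpansiveness calculation in Lemma 2 is the quadratic case of a classical argument [9], and a weighted sum of norms serves as a Lyapunov function in [5]. The simplification lies in the direct proof of Lemma 2 and in the choice of a norm that does not involve the moving equilibrium. No cited result is used in the proofs.

Statements and constants of [1] refer to its first version. A later revision removes the correction gain, which corresponds to $\varepsilon=1$ below, and also describes its analysis as a drift and small-gain argument.

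*Notation:* The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|x\|_S^2=x^\top Sx$. The symbol $\dagger$ denotes the Moore–Penrose inverse, and $\preceq$ the semidefinite order. Without a subscript, $H$ is the number of ADMM iterations per observer step.

## II. System Model

Consider $N$ agents on a fixed undirected graph with neighbor sets $\mathcal N_i$. The graph need not be connected. It has at least one edge, since otherwise there is no ADMM layer. The stacked state and measurements obey

$$
x_{k+1}=A_kx_k+B_ku_k,\qquad y_k=H_kx_k, \tag{1}
$$

where $A_k$ is block diagonal with one block per agent. Each block row of $H_k$ is either a *local* measurement of one agent or a *relative* measurement of two neighbors. The measurement weight $R_k\succeq\underline rI$, with $\underline r>0$, is block diagonal with one block per measurement. Let $\Psi(t,j)=A_{t-1}\cdots A_j$ for $t>j$, and $\Psi(j,j)=I$.

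The following are the parts of [1, Assumptions 1–3] needed here.

**Assumption 1 (Uniform boundedness).** $\|A_k\|\le\bar a$ and $\|H_k\|\le\bar h$ for all $k$.

**Assumption 2 (Uniform observability).** For some integer $K\ge1$ and some $\alpha_1>0$,

$$
\sum_{t=k-K}^{k}\Psi(t,k-K)^\top H_t^\top H_t\Psi(t,k-K)\succeq\alpha_1I,\qquad k\ge K.
$$

**Assumption 3 (Uniform invertibility).** Every $A_k$ is invertible, with $\|A_k^{-1}\|\le\bar a_{\rm inv}$.

## III. Information-Form Observer and Distributed Correction

This section recalls the observer of [1] in stacked form.

### A. Information recursion

Fix a forgetting factor $\gamma\in(0,1)$ and a correction gain $\varepsilon>0$. Write $S_k^-$ and $S_k$ for the prior and posterior information matrices. Starting from $S_0^-\succ0$,

$$
S_k=S_k^-+\varepsilon H_k^\top R_kH_k,\qquad S_{k+1}^-=\gamma A_k^{-\top}S_kA_k^{-1}. \tag{2}
$$

Let $\tilde x_k=x_k-\hat x_{k|k-1}$ be the prior estimation error. The estimate is updated with an approximation $\hat\xi_k$ of the exact correction $\xi_k$:

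$$
\hat x_{k+1|k}=A_k(\hat x_{k|k-1}+\varepsilon\hat\xi_k)+B_ku_k,\qquad S_k\xi_k=H_k^\top R_kH_k\tilde x_k. \tag{3}
$$

The hypothesis of [1, Thm. 1] is expressed through positive constants $\underline s,\bar s$, there called $\underline s_\varepsilon,\bar s_\varepsilon$, such that

$$
\underline sI\preceq S_k\preceq\bar sI,\qquad k\ge0. \tag{4}
$$

That theorem thus presupposes (4), and so does Theorem 1 below. For completeness, we verify the usual sufficient condition (cf. [2]).

**Lemma 1 (Information bounds).** *Under Assumptions 1–3, the lower bound in (4) holds. The upper bound holds if, in addition, $\sup_k\|R_k\|<\infty$ and $\gamma\bar a_{\rm inv}^2<1$.*

*Proof.* For $k\ge K$, unrolling (2) over $K$ steps gives $\Psi(k,k-K)^\top S_k\Psi(k,k-K)\succeq\varepsilon\gamma^K\underline r\alpha_1I$. Hence $S_k\succeq\varepsilon\gamma^K\underline r\alpha_1\bar a^{-2K}I$. The finitely many earlier $S_k$ are positive definite. The upper bound follows from $\|S_{k+1}\|\le\gamma\bar a_{\rm inv}^2\|S_k\|+\varepsilon\bar h^2\|R_{k+1}\|$. ∎

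In the borderline case $\gamma\bar a_{\rm inv}^2=1$, which [1, Lemma 1] admits, $\bar s$ need not exist: take $A_k=\sqrt\gamma I$ and constant $H_k,R_k$. Whenever it does exist, the analysis below applies.

### B. Distributed solution via partition-based ADMM

Agent $i$ holds a copy $v_l^{(i)}$ of the correction of each agent $l\in\{i\}\cup\mathcal N_i$. It also holds dual variables $q_{ij,l}$ for $j\in\mathcal N_i$ and $l\in\{i,j\}$. Stack these into $v$ and $q$, and define constant matrices by

$$
(E\xi)_l^{(i)}=\xi_l,\qquad(\Sigma v)_i=v_i^{(i)},\qquad(A_qv)_{ij,l}=v_l^{(i)},\qquad(Pq)_{ij,l}=q_{ji,l}.
$$

The equation $PA_qv=A_qv$ says that every copy agrees with its owner's value. Thus

$$
P=P^\top=P^{-1},\qquad\Sigma E=I,\qquad PA_qv=A_qv\iff v\in\operatorname{im}E. \tag{5}
$$

The matrix $H_k^\top R_kH_k$ is a sum of positive semidefinite terms, one per measurement. Assign each local term to its agent, and half of each relative term to each of its two agents. This gives a block diagonal $D_k\succeq0$, whose $i$-th block acts on the copies held by agent $i$, with $E^\top D_kE=H_k^\top R_kH_k$.

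The agents start from a block diagonal $Q_0^-\succeq0$ with $E^\top Q_0^-E=S_0^-$. They set $Q_k=Q_k^-+\varepsilon D_k$ and predict the $i$-th block as in (2), with $A_k$ restricted to $\{i\}\cup\mathcal N_i$. Their local costs sum to $\frac12v^\top Q_kv-\bar b_k^\top v$, where $Q_k$ is block diagonal and

$$
0\preceq\varepsilon D_k\preceq Q_k,\qquad E^\top Q_kE=S_k,\qquad\bar b_k=D_kE\tilde x_k. \tag{6}
$$

The vector $\bar b_k$ is computed from the innovations $y_k-H_k\hat x_{k|k-1}$.

Fix $\rho>0$, $\alpha\in(0,1)$ and $H\ge1$, and put $H_{\rho,k}=Q_k+\rho A_q^\top A_q$. This matrix is positive definite. Indeed, $v^\top H_{\rho,k}v=0$ forces $A_qv=0$, so $v=E\xi$ by (5), and then $\xi^\top S_k\xi=0$. The ADMM iteration is

$$
H_{\rho,k}v_{k,h}=\bar b_k+A_q^\top q_{k,h}, \tag{7a}
$$

$$
q_{k,h+1}=q_{k,h}-\alpha\big[(I+P)q_{k,h}-2\rho PA_qv_{k,h}\big], \tag{7b}
$$

with output $\hat\xi_k=\Sigma v_{k,H}$ and warm start $q_{k+1,0}=q_{k,H}$.

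These formulas follow the agent-wise costs and updates of [1]. Some stacked displays there omit the factor $P$ before $A_q$, which is present in [1, Lemma 2], or a factor $\frac12$ in $\bar b_k$.

## IV. Stability Analysis

We first remove the conserved part of the dual variable. We then record one lemma for each subsystem and combine the two in a single norm. Assumptions 1–3 and (4) are in force throughout.

### A. Error dynamics

Define

$$
\begin{aligned}
F_k&=I+P-2\rho PA_qH_{\rho,k}^{-1}A_q^\top,&\qquad M_k&=2\rho PA_qH_{\rho,k}^{-1}D_kE,\\
L_k&=\Sigma H_{\rho,k}^{-1}A_q^\top,&\Phi_k&=A_kS_k^{-1}S_k^-.
\end{aligned} \tag{8}
$$

By (2) and (3), $\tilde x_k-\varepsilon\xi_k=S_k^{-1}S_k^-\tilde x_k$. The loop therefore reads

$$
\tilde x_{k+1}=\Phi_k\tilde x_k-\varepsilon A_k(\hat\xi_k-\xi_k), \tag{9a}
$$

$$
q_{k,h+1}=q_{k,h}-\alpha(F_kq_{k,h}-M_k\tilde x_k). \tag{9b}
$$

Let $\mathcal Q_{{\rm eq},k}=\{q:F_kq=M_k\tilde x_k\}$ be the set of equilibria of (9b), and let $d_k$ be the distance from $q_{k,0}$ to this set.

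Consider the fixed subspaces

$$
\mathcal W=\operatorname{im}(I+P)+\operatorname{im}A_q,\qquad\mathcal W^\perp=\ker(I+P)\cap\ker A_q^\top.
$$

Since $PA_q=(I+P)A_q-A_q$, the ranges of $F_k$ and $M_k$ lie in $\mathcal W$. Moreover, $F_k$ and $A_q^\top$ vanish on $\mathcal W^\perp$. Hence the component of $q_{k,h}$ in $\mathcal W^\perp$ is constant, and it affects neither the other variables nor $d_k$. It suffices to study trajectories with $q_{k,h}\in\mathcal W$.

### B. ADMM subsystem

**Lemma 2 (ADMM on $\mathcal W$).**

*(i) At any $q\in\mathcal Q_{{\rm eq},k}$, the primal step (7a) returns $E\xi_k$.*

*(ii) $\ker F_k=\mathcal W^\perp$ and $\operatorname{im}F_k=\mathcal W$. The matrices $F_k^\dagger$, $M_k$ and $L_k$ are bounded uniformly in $k$.*

*(iii) If $\|F_k^\dagger\|\le\bar F^\dagger$, then for all $q\in\mathcal W$,*

$$
\|(I-\alpha F_k)q\|^2\le\Big(1-\frac{\alpha(1-\alpha)}{(\bar F^\dagger)^2}\Big)\|q\|^2.
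$$

*Proof.* Let $\mathcal S$ be the set of block diagonal $Q\succeq0$ with $\underline sI\preceq E^\top QE\preceq\bar sI$. It contains every $Q_k$. It is compact, because $\operatorname{tr}Q=\operatorname{tr}E^\top QE$ for block diagonal $Q$. For $Q\in\mathcal S$, define $H_\rho\succ0$ and $F$ as above, and suppose that

$$
H_\rho v=b+A_q^\top q,\qquad(I+P)q=2\rho PA_qv. \tag{10}
$$

The vector $(I+P)q$ is fixed by $P$, so $PA_qv=A_qv$, and $v=E\xi$ for some $\xi$ by (5). Since $PA_qE=A_qE$, multiplying the second equation by $(A_qE)^\top$ gives $E^\top A_q^\top q=\rho E^\top A_q^\top A_qv$. Multiplying the first equation by $E^\top$ therefore leaves

$$
E^\top QE\,\xi=E^\top b.
$$

Taking $Q=Q_k$ and $b=\bar b_k$ proves (i).

If $Fq=0$, then (10) holds with $b=0$ and $v=H_\rho^{-1}A_q^\top q$. Hence $v=0$, and (10) becomes $q\in\mathcal W^\perp$. Thus $\ker F=\mathcal W^\perp$, and $\operatorname{im}F=\mathcal W$ by counting dimensions. The inverses of $H_\rho$ and of $F|_{\mathcal W}$ are continuous on $\mathcal S$, hence bounded. Since $\|F^\dagger\|=\|(F|_{\mathcal W})^{-1}\|$, and $D_k$ is bounded by (6), this proves (ii).

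For (iii), put $v=H_{\rho,k}^{-1}A_q^\top q$. Then $q-F_kq=P(2\rho A_qv-q)$, so

$$
\|q-F_kq\|^2=\|q\|^2-4\rho\,v^\top H_{\rho,k}v+4\rho^2\|A_qv\|^2=\|q\|^2-4\rho\,v^\top Q_kv\le\|q\|^2.
$$

Equivalently, $2q^\top F_kq\ge\|F_kq\|^2$. It follows that $\|q-\alpha F_kq\|^2\le\|q\|^2-\alpha(1-\alpha)\|F_kq\|^2$. Finally, $\|q\|\le\bar F^\dagger\|F_kq\|$ on $\mathcal W$. ∎

### C. Kalman-like subsystem

**Lemma 3 (Information norm).** *For all $x$ and all $k\ge0$,*

$$
\|\Phi_kx\|_{S_{k+1}^-}\le\sqrt\gamma\,\|x\|_{S_k^-},\qquad
\|A_kx\|_{S_{k+1}^-}\le\sqrt{\gamma\bar s}\,\|x\|,\qquad
\|x\|\le\frac{\bar a}{\sqrt{\gamma\underline s}}\,\|x\|_{S_{k+1}^-}. \tag{11}
$$

*Proof.* By (2), $\|A_kz\|_{S_{k+1}^-}=\sqrt\gamma\|z\|_{S_k}$. For the first inequality, take $z=S_k^{-1}S_k^-x$ and use $S_k^{-1}\preceq(S_k^-)^{-1}$. For the other two, take $z=x$ and $z=A_k^{-1}x$, and use (4). ∎

### D. Stability of the feedback interconnection

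As in [1], let $\bar F^\dagger,\bar M,c_h,c_\Phi$ be any positive uniform bounds on $\|F_k^\dagger\|,\|M_k\|,\|L_k\|,\|\Phi_k\|$, respectively. They exist by Lemma 2(ii) and the bound $\|\Phi_k\|\le\bar a\bar s/\underline s$. Let $\mu\in(0,1)$ satisfy

$$
\mu^2\ge1-\alpha(1-\alpha)/(\bar F^\dagger)^2.
$$

This covers the choice $\mu^2=1-\frac{1-\alpha}{\alpha\sigma^2}$, with $\sigma\ge\bar F^\dagger/\alpha$, made in [1].

With $g=\bar F^\dagger\bar M$, the constants of [1, Thm. 1] are

$$
c_{12}=\sqrt{\bar s}\,\bar ac_h,\qquad
c_{21}=\frac{g(1+c_\Phi)+\bar F^\dagger(g\bar F_\Delta+\bar M_\Delta)}{\sqrt{\underline s}},\qquad
c_{22}=g\bar ac_h.
$$

Here $\bar F_\Delta$ and $\bar M_\Delta$ bound the increments of $F_k$ and $M_k$. Only their nonnegativity will be used. For $\lambda>\sqrt\gamma$, define

$$
\chi(\lambda)=g\bar ac_h\Big(1+\frac{(1+c_\Phi)\sqrt{\bar s/\underline s}}{\lambda-\sqrt\gamma}\Big).
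$$

**Theorem 1 (UGES of the interconnection).** *Let Assumptions 1–3 and (4) hold, and suppose that*

$$
\mu^H\big(1+\varepsilon\chi(1)\big)<1. \tag{12}
$$

*This is the case, in particular, under the condition of [1, Thm. 1],*

$$
\varepsilon<\frac{(1-\sqrt\gamma)(1-\mu^H)}{c_{12}c_{21}+(1-\sqrt\gamma)c_{22}}. \tag{13}
$$

*Then some $\lambda\in(\sqrt\gamma,1)$ satisfies $\mu^H(1+\varepsilon\chi(\lambda))\le\lambda$. For each such $\lambda$ there is $C>0$ such that*

$$
\|\tilde x_k\|+d_k\le C\lambda^{k-k_0}\big(\|\tilde x_{k_0}\|+d_{k_0}\big) \tag{14}
$$

*for all $k\ge k_0\ge0$ and every state at time $k_0$. Thus the set $\{\tilde x_k=0,\ q_{k,0}\in\mathcal Q_{{\rm eq},k}\}=\{0\}\times\mathcal W^\perp$ is UGES.*

*Proof.* The definitions give $\chi(1)\le c_{22}+c_{12}c_{21}/(1-\sqrt\gamma)$. So (13) yields $\mu^H+\varepsilon\chi(1)<1$, which implies (12). Under (12), $\lambda$ exists by continuity.

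*Step 1: exact step and remainder.* Write $q_k=q_{k,0}\in\mathcal W$ and $q_k^*=F_k^\dagger M_k\tilde x_k\in\mathcal W$, so that $\|q_k^*\|\le g\|\tilde x_k\|$. By Lemma 2(ii), $\mathcal Q_{{\rm eq},k}=q_k^*+\mathcal W^\perp$, and hence $d_k=\|q_k-q_k^*\|$.

By (9b), the remainder $r_k=q_{k+1}-q_k^*$ equals $(I-\alpha F_k)^H(q_k-q_k^*)$. Lemma 2(iii) gives

$$
\|r_k\|\le\mu^H\big(\|q_k\|+g\|\tilde x_k\|\big). \tag{15}
$$

By Lemma 2(i) and (7a), $\hat\xi_k-\xi_k=L_kr_k$. Therefore (9a) yields

$$
(\tilde x_{k+1},\,q_{k+1})=(\Phi_k\tilde x_k,\;q_k^*)+(-\varepsilon A_kL_kr_k,\;r_k). \tag{16}
$$

*Step 2: a contracting norm.* Define the norms

$$
V_k(x,q)=\beta\|x\|_{S_k^-}+g\|x\|+\|q\|,\qquad
\beta=\frac{g(1+c_\Phi)\,\bar a}{(\lambda-\sqrt\gamma)\sqrt{\gamma\underline s}}.
$$

For $k\ge1$, (11) and (15) bound the two terms of (16) as follows:

$$
\begin{aligned}
V_{k+1}(\Phi_k\tilde x_k,\,q_k^*)&\le\beta\sqrt\gamma\,\|\tilde x_k\|_{S_k^-}+g(1+c_\Phi)\|\tilde x_k\|\le\lambda\beta\|\tilde x_k\|_{S_k^-},\\[1mm]
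V_{k+1}(-\varepsilon A_kL_kr_k,\,r_k)&\le\big(\varepsilon\beta\sqrt{\gamma\bar s}\,c_h+\varepsilon g\bar ac_h+1\big)\|r_k\|\\
&=\big(1+\varepsilon\chi(\lambda)\big)\|r_k\|\le\lambda\big(g\|\tilde x_k\|+\|q_k\|\big).
\end{aligned}
$$

By the triangle inequality,

$$
V_{k+1}(\tilde x_{k+1},q_{k+1})\le\lambda V_k(\tilde x_k,q_k).
$$

The restriction $k\ge1$ was used only to absorb the term $g(1+c_\Phi)\|\tilde x_k\|$. At $k=0$ the same estimate therefore holds with factor $\lambda+1+c_\Phi$, which affects only $C$.

Finally, $d_k$ and $\|q_k\|$ differ by at most $g\|\tilde x_k\|$, and $S_k^-\preceq\bar sI$. Hence

$$
\frac{g}{1+g}\big(\|\tilde x_k\|+d_k\big)\le V_k(\tilde x_k,q_k)\le\big(\beta\sqrt{\bar s}+2g\big)\|\tilde x_k\|+d_k,
$$

and (14) follows. ∎

**Remark 1 (On the number of iterations).** Neither $\mu$ nor $\chi$ depends on $H$. For each fixed $\varepsilon$, condition (12) therefore holds as soon as

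$$
H>\frac{\log(1+\varepsilon\chi(1))}{\log(1/\mu)}.
$$

Condition (13), by contrast, requires $\varepsilon\chi(1)<1$ however large $H$ is. This difference comes from keeping a factor $\mu^H$ that the first version of [1] discards. Thresholds of this type are familiar from time-distributed optimization [4], and no priority is claimed for their existence.

## V. Example

The constants $\mu$ and $\bar F^\dagger$ depend on $\varepsilon$, so (12) and (13) are conditions on a given gain. The remarks following [1, Thm. 1] suggest that (13) can be met by decreasing $\varepsilon$. This is not true in general.

Take two scalar agents joined by an edge, with

$$
A_k=2I,\qquad H_k=\begin{bmatrix}1&0\\1&-1\end{bmatrix},\qquad R_k=I,
$$

and fix $\gamma,\rho,\alpha,H$. Assumptions 1–3 hold, and so does (4) by Lemma 1. The matrix $D_k=D$ is constant, and $A_q^\top A_q=I$. The initialization $Q_0^-=\varepsilon\gamma D/(4-\gamma)$ gives $Q_k=4\varepsilon D/(4-\gamma)$ for all $k$. The map $(\tilde x_k,q_{k,0})\mapsto(\tilde x_{k+1},q_{k+1,0})$ is then a constant matrix $\Lambda_\varepsilon$.

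Since $H_{\rho,k}\to\rho I$ as $\varepsilon\to0$, the matrix $\Lambda_\varepsilon$ has a limit. By (3), the first block row of this limit is $[\,2I\ \ 0\,]$. For all sufficiently small $\varepsilon>0$, it follows that $\Lambda_\varepsilon$ has an eigenvalue of modulus greater than one.

A corresponding eigenvector has a nonzero $\tilde x$-component, because the lower right block $(I-\alpha F_k)^H$ has norm at most one by Lemma 2. Its real or imaginary part generates a trajectory with unbounded estimation error. By Theorem 1, both (12) and (13) fail for all such $\varepsilon$.

## VI. Conclusions

This paper reproved the stability theorem of [1] with its original constants. Modulo a conserved dual component, each observer step is an exact step plus a remainder of order $\mu^H$, and under (12) one explicit norm contracts along their sum. This removes the drift estimate, the comparison system and the imported operator-theoretic results. Under Assumptions 1–3 and the information bounds (4), sufficiently many ADMM iterations always give UGES, whereas a sufficiently small correction gain may not.
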